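\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert#1\rVert_2}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}

\title{Orthogonal Difference-of-$Q$ Rates via Elementary Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In offline reinforcement learning, choosing between two actions requires only
the difference of their $Q$-functions. Cao and Zhou estimate this difference
with a cross-fitted residualized loss. Their main theorem bounds its $L_2$
error by a critical radius, products of nuisance errors, and a shift caused by
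estimating future values. We give a short, self-contained proof, under the
same assumptions, for every unrolling depth and for nonconvex, misspecified
classes. The stated rate follows from a covariance identity, a rescaling,
symmetrization, and Markov's inequality. Exponential confidence, which the
original proof obtains through Talagrand's inequality, follows from
$e^x\le1+x+x^2$ and a three-line induction. We also give a direct proof of
their policy-optimization bound, with constants polynomial in the horizon.
\end{abstract}

\noindent\emph{Subject classifications:} Dynamic programming: Markov;
Statistics: nonparametric estimation.

\section{Introduction}
A decision maker who learns from logged trajectories has limited data, and much
of the state may predict rewards without affecting which action is better.
\citet{cao} therefore estimate the \emph{difference-of-$Q$} function directly.
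Their main result is the policy-evaluation bound in their Theorem~1, extended
to misspecified classes in their e-companion. It shows that errors in the
current behavior policy and outcome regression enter only through products.
Errors in future values enter only through their difference across actions.

Their proof uses directional derivatives of the loss and imports a uniform
localized deviation lemma from \citet{foster}. Most of the difficulty lies in
that lemma, which rests on Talagrand's concentration inequality. We show that
the theorem can be proved in full without this machinery.

We make three simplifications. First, we bound the error on every sample by a
quantity that is \emph{linear} in one random variable, whose mean is at most
twice the critical radius. This proves the rate as stated, with no
concentration inequality. Second, we obtain the exponential tail of that
variable from an elementary inequality for a single observation. The key is to
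allow a constant factor in front of the expected supremum, which a rate theorem
can afford. Third, for their Theorem~2 on policy optimization, we replace two
coupled error recursions by one use of the performance-difference identity.

Section~\ref{sec:related} identifies the ideas we borrow, and
Section~\ref{sec:setup} fixes the model. Sections~\ref{sec:est}
and~\ref{sec:opt} state the evaluation and optimization bounds. Their complete
proofs are in Sections~\ref{ec:est} and~\ref{ec:opt}.

\section{Related work}\label{sec:related}
The estimator is a sequential R-learner \citep{robinson,nie}. Our calculation
of its population loss uses the familiar view of the R-learner as a weighted
regression; see \citet{morzywolek}. From \citet{cao} we keep the foldwise
conditioning, the comparison of empirical losses, and the use of overlap for
curvature. Rescaling inside a star hull is standard
\citep{bartlett,wainwright}. So is obtaining $O_p$ rates from expected suprema
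by Markov's inequality, usually over dyadic shells
\citep[Section~3.2]{vdvw}. \citet{vdl} gives a recent streamlined account of
risk minimization with nuisances, organized around a uniform local
concentration bound.

Other routes to exponential confidence need different tools or assumptions.
\citet{kanade}, building on \citet{liang}, replace Talagrand's inequality by an
argument for offset processes that uses contraction and an exponential
Efron--Stein inequality. \citet{mendelson} uses a small-ball condition, which
is not assumed here. Our proof needs none of these, and no peeling.

Our Lemma~\ref{lem:laplace} implies a known, constant-factor form of the
inequality of \citet{talagrand}. Sharper forms are proved by the entropy method
\citep{massart,klein}. Closest in method are the infimum-convolution
inequalities of \citet{maurey} and \citet{samson}; Samson applies them to
suprema of sums. We take the induction over coordinates from that tradition.
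Carrying the other coordinates as arbitrary offsets is also the device in the
usual proof of the contraction principle \citep{ledoux}. Our addition is the
one-observation estimate, which needs no cost function or convex distance and
gives the population variance directly. We have not seen it in earlier work.

For optimization, the performance-difference identity is that of
\citet{kakade}. Using it with the learned continuation policy follows
\citet{bagnell}; see also \citet{murphy}. The margin step is the standard
plug-in argument \citep{audibert}, used in this setting by \citet{hu} and
\citet{cao}.

\section{Problem Setup}\label{sec:setup}
A trajectory is $O=(S_j,A_j,R_j)_{j=1}^T$, and $\gamma\in[0,1]$ is the discount
factor. Actions are binary, as in both theorems of \citet{cao}. We write
$\pi_j(s)$ for the probability that policy $\pi$ takes action $1$. Its value
functions are $V_j^\pi$ and $Q_j^\pi$, with $V_{T+1}^\pi=0$, and its contrast is
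$\tau_j^\pi(s)=Q_j^\pi(s,1)-Q_j^\pi(s,0)$.

\begin{assumption}[Sampling and sequential unconfoundedness]\label{a:iid}
We observe $n$ independent trajectories under a fixed behavior policy $\pi^b$.
Given the past, $A_j$ is Bernoulli with mean $\pi_j^b(S_j)$, and the law of
$(R_j,S_{j+1})$ depends only on $(S_j,A_j)$.
\end{assumption}

The notation $Pf$ means the mean of $f$ over a fresh behavior trajectory, with
all fitted functions held fixed. Conditional means $P[\,\cdot\mid\cdot\,]$ and
the norm $\norm f=(Pf^2)^{1/2}$ follow the same convention. As usual, suprema
are assumed to be determined by countable subclasses.

\section{Estimation: Orthogonal Difference-of-$Q$ Learning}\label{sec:est}
\subsection{Policy Evaluation (Identification)}
Fix a stage $t$, an evaluation policy $\pi^e$, and an unrolling depth
$L\in\{0,\dots,T-t\}$. Abbreviate $S=S_t$, $A=A_t$, $p=\pi_t^b$ and
$\tau=\tau_t^{\pi^e}$. Split the trajectories into $K$ folds $\cD_k$ of sizes
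$n_k$. Let $P_k$ be the empirical mean on $\cD_k$, and put $w_k=n_k/n$ and
$\underline n=\min_kn_k$.

Every fitted function indexed by $k$ is trained on the complement $\cD_{-k}$.
Fitted future contrasts and values, with $\hat V_{T+1,k}=0$, define the
pseudo-outcome
\[
Y_k=\sum_{j=t}^{t+L}\gamma^{j-t}R_j
+\sum_{j=t+1}^{t+L}\gamma^{j-t}\{\pi_j^e(S_j)-A_j\}\tilde\tau_{j,k}(S_j)
+\gamma^{L+1}\hat V_{t+L+1,k}(S_{t+L+1}).
\]
Let $\hat p_k$ estimate $p$, and let $\hat m_k$ estimate
$m_k(s)=P[Y_k\mid S=s]$. For a candidate class $\cG$, which may depend on $n$,
the estimator is
\[
\hat\tau\in\arg\min_{g\in\cG}\sum_kw_kP_k\ell_k(g),\qquad
\ell_k(g)=\bigl\{Y_k-\hat m_k(S)-(A-\hat p_k(S))g(S)\bigr\}^2 .
\]
The \emph{target shift} $b_k$ is defined by
\begin{equation}\label{eq:shift}
P[Y_k\mid S,A=1]-P[Y_k\mid S,A=0]=\tau(S)+b_k(S).
\end{equation}
With $\cC_jf=P[f(S_j)\mid S,A=1]-P[f(S_j)\mid S,A=0]$, it has the explicit form
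\begin{equation}\label{eq:explicit}
b_k=\sum_{j=t+1}^{t+L}\gamma^{j-t}
\cC_j\bigl[(\pi_j^e-\pi_j^b)(\tilde\tau_{j,k}-\tau_j^{\pi^e})\bigr]
+\gamma^{L+1}\cC_{t+L+1}\bigl[\hat V_{t+L+1,k}-V_{t+L+1}^{\pi^e}\bigr].
\end{equation}

\subsection{Estimation analysis}
We use the conditions of \citet{cao}, with their envelope bounds made explicit.

\begin{assumption}[Boundedness]\label{a:bdd}
Rewards and fitted functions are uniformly bounded, and $0\le\hat p_k\le1$.
The functions $\tau$ and $g\in\cG$ are bounded in absolute value by $B_\tau>0$.
\end{assumption}

\begin{assumption}[Overlap]\label{a:overlap}
For some $\epsilon>0$, $\epsilon\le p\le1-\epsilon$. Hence
$p(1-p)\ge\lambda:=\epsilon(1-\epsilon)$.
\end{assumption}

Factoring a difference of squares gives a constant $B$, depending only on the
bounds in Assumption~\ref{a:bdd}, such that
\begin{equation}\label{eq:lip}
|\ell_k(g)-\ell_k(g')|\le B\min\{1,|g(S)-g'(S)|\},\qquad g,g'\in\cG.
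\end{equation}
The localized star hull of the normalized loss differences is
\[
\cF_k=\bigl\{f=c\,\{\ell_k(g)-\ell_k(g')\}/B:\
g,g'\in\cG,\ c\in[0,1],\ \norm f\le r\bigr\}.
\]
Here $r>0$ is a deterministic \emph{critical radius}: for independent uniform
signs $\sigma_i$ and every $k$,\footnote{Condition \eqref{eq:radius} is
preserved when $r$, $B$ or $n_k$ increases. Indeed, its left side divided by $r$
is nonincreasing in $r$, by rescaling. Increasing $B$ shrinks $\cF_k$. An
average is the mean of its leave-one-out averages, so the left side is
nonincreasing in $n_k$. Thus the bound $r_{t,L,\underline n}$ of \citet{cao},
written $r_{t,L,n}$ in their main text, is an admissible $r$.}
\begin{equation}\label{eq:radius}
\E\Bigl[\sup_{f\in\cF_k}\frac1{n_k}\sum_{i\in\cD_k}\sigma_if(O_i)
\Bigm|\cD_{-k}\Bigr]\le r^2 .
\end{equation}
Finally, define the product remainder and the total nuisance error by
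\[
\rho_k=B_\tau^2\norm{(\hat p_k-p)^2}+B_\tau\norm{(\hat p_k-p)(\hat m_k-m_k)},
\qquad
\beta=\max_k\bigl\{\norm{b_k}+4\rho_k/B_\tau\bigr\}.
\]

\begin{theorem}[Policy evaluation]\label{thm:eval}
Under Assumptions~\ref{a:iid}--\ref{a:overlap},
\begin{equation}\label{eq:main}
\norm{\hat\tau-\tau}\le
r+\frac1\lambda\Bigl\{\inf_{g\in\cG}\norm{g-\tau}+\beta+2B\zeta\Bigr\},
\end{equation}
where $\zeta\ge0$ is a random variable satisfying
\[
\E\zeta\le2r,\qquad \Pr(\zeta>12r)\le Ke^{-\underline nr^2}.
\]
In particular, if $\max_k\rho_k=o_p(n^{-1/2})$, then
\begin{equation}\label{eq:rate}
\norm{\hat\tau-\tau}=O_p\Bigl(r+\inf_{g\in\cG}\norm{g-\tau}
+n^{-1/2}+\max_k\norm{b_k}\Bigr).
\end{equation}
\end{theorem}

Equation~\eqref{eq:rate} gives the full policy-evaluation theorem in the
e-companion of \citet{cao}. Their Theorem~1 is the case $\tau\in\cG$. Their
confidence floor $r^2\gtrsim\log(K/\delta)/\underline n$ is not needed for
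\eqref{eq:rate}. When it is imposed, enlarge $r$ by a constant factor so that
$\underline nr^2\ge\log(K/\delta)$. Then \eqref{eq:main} holds with $12r$ in
place of $\zeta$, with probability at least $1-\delta$. This recovers their
high-probability guarantee too.

\section{Policy optimization}\label{sec:opt}
The backward-greedy procedure runs through $t=T,\dots,1$. It computes an
estimate $\hat\tau_t$ of the contrast under the continuation already chosen,
and sets $\hat\pi_t=\mathbb I[\hat\tau_t>0]$. Stars denote optimal quantities.

\begin{assumption}[Concentrability]\label{a:conc}
At each stage, the state-action law of any policy, stationary or not, has
density at most $C_\infty$ with respect to that of $\pi^b$.
\end{assumption}

\begin{assumption}[Margin]\label{a:margin}
For some $\alpha\ge0$ and $\delta_0>0$,
$P(|\tau_t^*(S_t)|\le u)\le(u/\delta_0)^\alpha$ for all $t$ and $u>0$.
\end{assumption}

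\begin{theorem}[Policy optimization]\label{thm:opt}
Suppose Assumptions~\ref{a:iid}, \ref{a:conc} and~\ref{a:margin} hold and
rewards are bounded. Put $\Gamma=\sum_{j=0}^{T-1}\gamma^j$ and
$\kappa=\Gamma\sqrt{C_\infty}\max_t\norm{\hat\tau_t-\tau_t^{\hat\pi}}$.
On every sample,
\[
\max_t\norm{\hat\tau_t-\tau_t^*}\le\kappa,\qquad
0\le P(V_1^*-V_1^{\hat\pi})\le
2\,\Gamma C_\infty\,\delta_0^{-\frac{\alpha}{2+\alpha}}\,
\kappa^{\frac{2+2\alpha}{2+\alpha}} .
\]
\end{theorem}

Theorem~2 of \citet{cao} assumes an estimation error of $O_p(\varepsilon_n)$
uniformly over stages and greedy continuations. This gives
$\kappa=O_p(\varepsilon_n)$, and both of their bounds follow. If
$\varepsilon_n$ is $n^{-1/2}$ (up to logarithms), the regret is
$O_p(n^{-(1+\alpha)/(2+\alpha)})$ (up to logarithms). Their recursions incur a
factor $3\gamma\sqrt{C_\infty}$ per stage, whereas here the horizon enters only
through $\Gamma\le T$.

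\paragraph{Conclusions and limitations.}
Both theorems follow from elementary inequalities. The concentration argument
loses a factor of $4$ on the expected supremum, so it does not replace
Talagrand's inequality where sharp concentration about the mean is needed. We
have not revisited the results of \citet{cao} on abstractions and support
recovery, or their sufficient conditions for the uniform rate $\varepsilon_n$.

\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{EC.\arabic{section}}

\section{Proofs for Estimation}\label{ec:est}

\subsection{Identification}
The proof of Theorem~\ref{thm:eval} uses only the definition \eqref{eq:shift}.
We check here that it agrees with \eqref{eq:explicit}. Omit the superscript
$\pi^e$. Since $\{\pi_j^e(S_j)-A_j\}\tau_j(S_j)=V_j(S_j)-Q_j(S_j,A_j)$, the
pseudo-outcome built from the true future functions equals
\[
Q_t(S,A)+\sum_{j=t}^{t+L}\gamma^{j-t}
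\{R_j+\gamma V_{j+1}(S_{j+1})-Q_j(S_j,A_j)\}.
\]
By the Bellman equation, its mean given $(S,A)$ is $Q_t(S,A)$. Subtract it from
$Y_k$, replace each $A_j$ with $j>t$ by its conditional mean $\pi_j^b(S_j)$, and
take the difference across $A$. This gives \eqref{eq:explicit}.

\subsection{An exponential moment bound}
The next lemma is needed only for the tail bound in Theorem~\ref{thm:eval}.

\begin{lemma}\label{lem:laplace}
Let $X_1,\dots,X_N$ be independent with law $P$. Let $\cH$ be a finite nonempty
set of functions with $|h|\le1$ and $Ph=0$, and put $v_h=4(h+Ph^2)$. For any
real offsets $(c_h)$,
\[
\log\E\exp\max_h\Bigl\{c_h+\sum_{i=1}^Nh(X_i)\Bigr\}
\le\E\max_h\Bigl\{c_h+\sum_{i=1}^Nv_h(X_i)\Bigr\}.
\]
\end{lemma}

\begin{proof}
\emph{One observation.} Shift the offsets so that $\max_hc_h=c_{h_0}=0$, and let
$F=\max_h(c_h+h)$. Then $-1\le h_0\le F\le1$, so $F^2\le h_0^2+2(F-h_0)$.
Since $e^x\le1+x+x^2$ on $[-1,1]$ and $Ph_0=0$,
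\[
\log Pe^F\le PF+PF^2\le3PF+Ph_0^2 .
\]
Both $PF$ and $Ph_0^2$ are at most $M=P\max_h(c_h+h+Ph^2)$; for the second, take
$h=h_0$. Finally $4M\le P\max_h(c_h+v_h)$, because $4c_h\le c_h$.

\emph{Induction.} Let $\E'$ integrate $X_1,\dots,X_{N-1}$, let $\E_N$ integrate
$X_N$, and put $W=\max_h\{c_h+v_h(X_N)+\sum_{i<N}h(X_i)\}$. Then
\begin{align*}
\log\E\exp\max_h\Bigl\{c_h+\sum_{i\le N}h(X_i)\Bigr\}
&\le\log\E'\exp(\E_NW)\\
&\le\E_N\log\E'e^W\\
&\le\E\max_h\Bigl\{c_h+\sum_{i\le N}v_h(X_i)\Bigr\}.
\end{align*}
The first line is the one-observation case with offsets
$c_h+\sum_{i<N}h(X_i)$. The second is Jensen's inequality for the map
$W\mapsto\log\E'e^W$, which is convex by H\"older's inequality. The third is the
induction hypothesis with offsets $c_h+v_h(X_N)$.
\end{proof}

\subsection{Proof of the sample complexity bound}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
\textbf{Overview.} Define
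\[
Z_k=\sup_{f\in\cF_k}(P-P_k)f,\qquad \zeta=\frac1r\sum_kw_kZ_k .
\]
These are nonnegative because $0\in\cF_k$. Steps 1 and 2 prove \eqref{eq:main}
on every sample. Step 3 bounds $\zeta$.

\medskip\noindent\textbf{Step 1: Compute the population loss.}
Put $D=A-\hat p_k(S)$, $U=Y_k-\hat m_k(S)$ and $\omega=p(1-p)\in[\lambda,1/4]$.
As $A$ is binary, \eqref{eq:shift} says that the covariance of $A$ and $Y_k$
given $S$ is $\omega(\tau+b_k)$. Adding products of conditional means gives
\[
P[D^2\mid S]=\omega+(\hat p_k-p)^2,\qquad
P[DU\mid S]=\omega(\tau+b_k)+(\hat p_k-p)(\hat m_k-m_k).
\]
Therefore
\[
q_k:=P[D(U-D\tau)\mid S]
=\omega b_k+(\hat p_k-p)(\hat m_k-m_k)-(\hat p_k-p)^2\tau
\]
satisfies $\norm{q_k}\le\beta/4$. Expanding $\ell_k(g)=(U-Dg)^2$ around $\tau$,
\begin{equation}\label{eq:square}
P\{\ell_k(g)-\ell_k(\tau)\}=P\{D^2(g-\tau)^2\}-2P\{q_k(g-\tau)\},
\qquad\lambda\le P[D^2\mid S]\le1 .
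\end{equation}

\medskip\noindent\textbf{Step 2: Rescale the loss difference.}
Take any $g\in\cG$. Put $x=\norm{\hat\tau-\tau}$, $d=\norm{g-\tau}$ and
$f_k=\ell_k(\hat\tau)-\ell_k(g)$. By \eqref{eq:lip}, $\norm{f_k}\le B(x+d)$.
Hence $rf_k/\{B(x+d+r)\}$ belongs to $\cF_k$, and
\[
(P-P_k)f_k\le B(x+d+r)Z_k/r .
\]
By the definition of $\hat\tau$, $\sum_kw_kP_kf_k\le0$. Using \eqref{eq:square}
at $\hat\tau$ and at $g$, with Cauchy--Schwarz, we obtain
\[
\lambda x^2-d^2-\tfrac12\beta(x+d)\le\sum_kw_kPf_k\le B\zeta(x+d+r).
\]
If $x>d+r$, then $d^2\le dx$ and $x+d+r\le2x$, so
$\lambda x\le d+\beta+2B\zeta$. Otherwise $x\le r+d/\lambda$. In both cases
$x\le r+(d+\beta+2B\zeta)/\lambda$. Taking the infimum over $g$ proves
\eqref{eq:main}.

\medskip\noindent\textbf{Step 3: Bound the mean and the tail.}
Write $\E_k$ for expectation given $\cD_{-k}$. Under this conditioning $\cF_k$
is fixed, and the trajectories in $\cD_k$ are independent with law $P$. Let
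$O_i'$ be independent copies of them. Jensen's inequality, the symmetry of each
pair $(O_i,O_i')$, and \eqref{eq:radius} give
\[
\E_kZ_k\le\E_k\sup_{f\in\cF_k}\frac1{n_k}\sum_{i\in\cD_k}
\sigma_i\{f(O_i')-f(O_i)\}\le2r^2 .
\]
Thus $\E\zeta\le2r$. Markov's inequality gives $\zeta=O_p(r)$, which already
proves \eqref{eq:rate}.

For the tail, apply Lemma~\ref{lem:laplace} with zero offsets to the centered
functions $h=(Pf-f)/2$, $f\in\cF_k$. They satisfy $|h|\le1$ and $Ph^2\le r^2/4$.
Passing from finite subclasses to $\cF_k$ by monotone convergence,
\[
\log\E_ke^{n_kZ_k/2}\le2n_k\E_kZ_k+n_kr^2\le5n_kr^2 .
\]
Markov's inequality now gives $\Pr(Z_k>12r^2)\le e^{-n_kr^2}$. A union bound
over the folds gives $\Pr(\zeta>12r)\le Ke^{-\underline nr^2}$.
\end{proof}

\section{Proofs for Policy Optimization}\label{ec:opt}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Hold the sample fixed. For any policies $\pi$ and $\pi'$, the Bellman equations
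give
\[
V_t^{\pi'}-V_t^\pi=(\pi_t'-\pi_t)\tau_t^\pi
+\gamma\E_{\pi'}\bigl[(V_{t+1}^{\pi'}-V_{t+1}^\pi)(S_{t+1})\mid S_t\bigr].
\]
Unrolling yields the performance-difference identity
\begin{equation}\label{eq:pd}
V_t^{\pi'}-V_t^\pi=\sum_{j=t}^T\gamma^{j-t}
\E_{\pi'}\bigl[\{(\pi_j'-\pi_j)\tau_j^\pi\}(S_j)\mid S_t\bigr].
\end{equation}

\medskip\noindent\textbf{Step 1: Bound the contrast error.}
Let $\Delta_j=\hat\tau_j-\tau_j^{\hat\pi}$. Greediness gives
$(\pi_j^*-\hat\pi_j)\hat\tau_j\le0$, so
$(\pi_j^*-\hat\pi_j)\tau_j^{\hat\pi}\le|\Delta_j|$. By \eqref{eq:pd} at stage
$t+1$ with $(\pi',\pi)=(\pi^*,\hat\pi)$,
\[
0\le Q_t^*(s,a)-Q_t^{\hat\pi}(s,a)\le
\sum_{j>t}\gamma^{j-t}\E_{\pi^*}\bigl[|\Delta_j(S_j)|\mid S_t=s,A_t=a\bigr].
\]
The function $\tau_t^*-\tau_t^{\hat\pi}$ is the difference of these two
nonnegative gaps, so its absolute value is at most the larger one. Let
$\bar\pi$ follow $\pi^b$ before stage $t$, take the action with the larger gap
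at stage $t$, and follow $\pi^*$ afterwards. Under $\bar\pi$, $S_t$ has its
behavior law. The triangle and Jensen inequalities and Assumption~\ref{a:conc}
give
\[
\norm{\tau_t^*-\tau_t^{\hat\pi}}
\le\sum_{j>t}\gamma^{j-t}\{\E_{\bar\pi}\Delta_j(S_j)^2\}^{1/2}
\le\sqrt{C_\infty}\sum_{j>t}\gamma^{j-t}\norm{\Delta_j}.
\]
Add $\norm{\Delta_t}$ and use $C_\infty\ge1$ to get
$\norm{\hat\tau_t-\tau_t^*}\le\kappa$.

\medskip\noindent\textbf{Step 2: Apply the margin.}
Let $G_t=(\pi_t^*-\hat\pi_t)\tau_t^*\ge0$. Wherever $G_t>0$, we have
$G_t=|\tau_t^*|\le|\hat\tau_t-\tau_t^*|$. Thus for every $u>0$,
\[
G_t\le u\,\mathbb I[|\tau_t^*|\le u]+(\hat\tau_t-\tau_t^*)^2/u,
\qquad\text{so}\qquad
PG_t\le u^{1+\alpha}\delta_0^{-\alpha}+\kappa^2/u .
\]
Identity \eqref{eq:pd} with $(\pi',\pi)=(\hat\pi,\pi^*)$ and
Assumption~\ref{a:conc} give
\[
0\le P(V_1^*-V_1^{\hat\pi})=\sum_t\gamma^{t-1}\E_{\hat\pi}G_t(S_t)
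\le\Gamma C_\infty\bigl(u^{1+\alpha}\delta_0^{-\alpha}+\kappa^2/u\bigr).
\]
Choose $u^{2+\alpha}=\delta_0^\alpha\kappa^2$, or let $u\downarrow0$ if
$\kappa=0$.
\end{proof}

\end{document}
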